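# Dimension-free Ergodicity of Multivariate Time Series with Copula-linked Univariate D-vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the ergodicity of the copula-linked univariate D-vine model (CuDvine) of Zhao, Shi and Zhang, whose ergodicity theorem covers one component series at a time. We show that, when the copula densities are positive, a CuDvine with a static cross-sectional copula is geometrically ergodic if and only if its components are. The rate does not deteriorate with the dimension $d$. Under conditions on one coordinate at a time, the β-mixing coefficients of the whole series satisfy $\beta(n)\le Kdr^n$, with $K$ and $r<1$ independent of $d$. The mixing time is therefore $O(\log d)$. The same bound holds for Gaussian and $t$-copulas with dynamic conditional correlations, and polynomial rates pass from the components to the whole series with the same exponent. No contraction, monotonicity or continuity of the component dynamics is required. Examples show that the order $\log d$ is optimal, that positivity cannot be dropped, and that other time-varying Gaussian copulas can make the mixing time exponential in $d$.

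*Keywords*: multivariate time series, D-vine, geometric ergodicity, β-mixing, high dimension, time-varying dependence, coupling

## 1 Introduction

Inference for a multivariate time series depends on how quickly the series forgets its past. Many models in finance and environmental science are built in two steps. Each component receives its own temporal dynamics, and a cross-sectional copula then links the components at each date. Two questions follow. Does the linked series inherit the ergodicity of its components? If so, how much slower does it become as components are added?

For a single series, the ergodicity of copula-based models is well studied. First-order chains are treated by Chen and Fan (2006), Chen et al. (2009), Beare (2010) and Longla and Peligrad (2012). Zhao, Shi and Zhang (2018), hereafter ZSZ, consider the univariate D-vine model (uDvine) of arbitrary order. Their Theorem 1 gives conditions for positive Harris recurrence and geometric ergodicity, and their Corollary 1 deduces exponential β-mixing. Non-Markovian extensions are studied by Bladt and McNeil (2022) and Pappert and Joe (2026).

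The main model of ZSZ is CuDvine, which links $d$ uDvines and is intended for large $d$. Their Theorem 1 does not address this joint process. Nagler et al. (2022) characterize stationarity for a different multivariate class, in which one vine carries all the dependence. Closer to CuDvine, Debaly and Truquet (2021) prove stationarity and ergodicity of copula-linked autoregressions that contract on average when driven by the same noise. Ergodic autoregressions need not have this property (Doukhan and Truquet, 2026). For the dynamic conditional correlation (DCC) model of Engle (2002), which ZSZ use as a time-varying link, Fermanian and Malongo (2017) construct stationary solutions. They obtain pathwise uniqueness and ergodicity under a condition that tightens as $d$ grows.

Dimension is a separate difficulty. As Han and Wu (2019) point out, the constants in the usual β-mixing bounds depend on $d$ in an unspecified way. Such bounds cannot be used when $d$ grows with the sample size.

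We make two contributions. First, we extend the conclusion of Theorem 1 of ZSZ from one uDvine to the whole CuDvine. For a static link, we need only that conclusion for each component, together with positivity of the copula densities. Second, we prove the bound $\beta(n)\le Kdr^n$ with constants free of $d$, and show that the resulting $O(\log d)$ mixing time is optimal. The bound covers elliptical, factor, spatial, Archimedean and DCC links, and it permits strong cross-sectional dependence. We know of no earlier bound of this kind for copula-linked nonlinear chains.

Section 2 describes the model and states the main theorem. Section 3 gives a consequence for inference, and Section 4 examines sharpness. Section 5 concludes. All proofs are in the supplementary material, which follows the references.

## 2 Ergodicity of the D-vine based Time Series Models

### 2.1 Background

We write $|D|$ for the Lebesgue measure of a set $D$, and $\|\mu-\mu'\|=\sup_D|\mu(D)-\mu'(D)|$ for the total variation distance.

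A uDvine($p$) is a stationary series $\{Y_t\}$ specified by a continuous marginal distribution $F$ and pair-copula densities $c_1,\dots,c_p$. Put $U_t=F(Y_t)$. By the D-vine factorization (Aas et al., 2009), the conditional density of $U_t$ given its $k\le p$ immediate predecessors is

$$\prod_{s=t-k}^{t-1}c_{t-s}\big(F_{s|(s+1):(t-1)},\,F_{t|(s+1):(t-1)}\big).\tag{1}$$

Here $F_{j|(s+1):(t-1)}$ is the conditional distribution function of $U_j$ given $U_{s+1},\dots,U_{t-1}$, evaluated at the observations. We use versions of the $c_k$ that integrate to one in each argument for every value of the other. If $c_k$ is positive almost everywhere, we take it positive everywhere.

The vector $X_t=(U_t,\dots,U_{t-p+1})$ is a Markov chain on $(0,1)^p$, with kernel $P$ and invariant law $\pi$. Formula (1) with $k=p$ gives the density $w(u|x)$ of $U_t$ given $X_{t-1}=x$. Its distribution function is $g(u|x)$. The chain is *geometrically ergodic* if there is $r<1$ such that $\|P^n(x,\cdot)-\pi\|=O(r^n)$ for every $x$.

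### 2.2 Model specification of CuDvine

Take $d$ uDvines, indexed by $i$. Adding independence copulas if necessary, we give them a common order $p$. Their mixing coefficients are

$$\beta_i(n)=\int\|P_i^n(x,\cdot)-\pi_i\|\,\pi_i(dx).$$

Let $\mathcal F_t$ be the joint history up to time $t$. The CuDvine is defined by

$$V_{ti}=g_i(U_{ti}|X_{t-1,i}),\qquad \mathbf V_t=(V_{t1},\dots,V_{td})\mid\mathcal F_{t-1}\sim C_t,\tag{2}$$

where $C_t$ is a copula, called the *link*. Since $C_t$ has uniform margins, each $\{X_{ti}\}$ is a Markov chain with kernel $P_i$ with respect to $\{\mathcal F_t\}$. We write $\mathbf Y_t$, $\mathbf U_t$ and $\mathbf X_t$ for the vectors collecting all components.

The following notion measures the positivity of a copula density in one coordinate at a time.

**Definition.** A *modulus* is a nondecreasing function $m:(0,\infty)\to[0,\infty)$ with $m(0+)=0$. Let $\mathbf V$ follow an absolutely continuous copula, and let $h_i$ be the conditional density of $V_i$ given all other coordinates. The copula *has modulus $m$* if

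$$E\,\big|\{v:h_i(v)\le\epsilon\}\big|\le m(\epsilon)\quad\text{for all } i \text{ and }\epsilon>0.$$

For a bivariate density $c$, this says that $|\{c\le\epsilon\}|\le m(\epsilon)$.

**Assumption A.** All pair copulas of all components have modulus $m$.

For the link we require one of the next two assumptions.

**Assumption B.1 (static link).** $C_t=C$ for all $t$, and $C$ has modulus $m$.

**Assumption B.2 (DCC link).** $C_t$ is the $t$-copula with $\nu\in(0,\infty]$ degrees of freedom and correlation matrix $\operatorname{diag}(Q_t)^{-1/2}Q_t\operatorname{diag}(Q_t)^{-1/2}$. The case $\nu=\infty$ is the Gaussian copula. The matrices $Q_t$ follow

$$Q_{t+1}=\Omega+A\circ e_te_t^\top+B\circ Q_t,\qquad e_{ti}=J(V_{ti}),\tag{3}$$

where $\circ$ is the entrywise product, $A$ and $B$ are positive semidefinite, and $J$ is a Borel function with $\int_0^1J^2\le1$. For constants $\lambda,\Lambda>0$ and $b\in(0,1)$,

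$$\Omega\succeq\lambda I,\qquad \Omega_{ii}+A_{ii}\le\Lambda,\qquad B_{ii}\le b\quad\text{for all } i.$$

Standardized normal or $t$ scores are the usual choices of $J$. In the scalar DCC model, $A$ and $B$ have constant entries.

Under B.1, the state of the model is $Z_t=\mathbf X_t$, and we set $Q_t=0$. Under B.2, the state is $Z_t=(\mathbf X_t,Q_{t+1})$ with $Q_{t+1}\succeq\lambda I$. Any positive definite starting matrix enters this set after one step. The *structural constants* are $(p,m)$ under B.1 and $(p,m,\nu,\lambda,\Lambda,b)$ under B.2. They do not include $d$.

### 2.3 Stationarity and ergodicity of CuDvine

Let $\mathcal L_n^z$ be the law of the path $(\mathbf U_n,\mathbf U_{n+1},\dots)$ when $Z_0=z$. For an invariant law $\Pi$, let $\mathcal L^\Pi$ be the stationary law of the path. Let $\beta(n)$ be the β-mixing coefficient between $\{\mathbf Y_t\}_{t\le0}$ and $\{\mathbf Y_t\}_{t\ge n}$ under $\Pi$.

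**Theorem 1.** *Suppose that Assumption A holds, together with B.1 or B.2.*

*(a) The chain $\{Z_t\}$ has a unique invariant law $\Pi$. Moreover $\|\mathcal L_n^z-\mathcal L^\Pi\|\to0$ for every $z$, and $\beta(n)\to0$.*

*(b) If $\beta_i(n)\le K_0r_0^n$ for all $i$ and $n\ge1$, where $0<r_0<1$, then*

$$\beta(n)\le K\,d\,r^n,\qquad n\ge1.$$

*Here $K<\infty$ and $r<1$ depend only on $K_0$, $r_0$ and the structural constants.*

*(c) If $\beta_i(n)\le K_0n^{-\alpha}$ for all $i$ and $n\ge1$, where $\alpha>0$, then*

$$\beta(n)\le K\,d\,n^{-\alpha},\qquad n\ge1.$$

*Here $K$ depends only on $K_0$, $\alpha$ and the structural constants.*

*(d) Put $\rho(n)=r^n$ in case (b) and $\rho(n)=n^{-\alpha}$ in case (c). For every initial state $z=(x_1,\dots,x_d,Q)$, every $k\ge0$ and every $n\ge1$,*

$$\|\mathcal L_{k+n}^z-\mathcal L^\Pi\|\le\sum_{i=1}^d\|P_i^k(x_i,\cdot)-\pi_i\|+K(d+\operatorname{tr}Q)\,\rho(n).$$

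In a fixed dimension, the modulus drops out of the statement.

**Corollary 1.** *Suppose that the pair copulas and the static link have densities that are positive almost everywhere. Then $\{\mathbf X_t\}$ is positive Harris recurrent. It is geometrically ergodic if and only if every component chain is, and in that case $\{\mathbf Y_t\}$ is exponentially β-mixing.*

Thus, for positive densities, whenever Theorem 1 and Corollary 1 of ZSZ apply to the components, their conclusions hold for the entire multivariate series.

### 2.4 CuDvine in high dimensions

The next result verifies B.1, uniformly in $d$, for the standard links.

**Proposition 1.**

*(a) Every copula whose density is positive almost everywhere has some modulus.*

*(b) A Gaussian or $t$-copula whose correlation matrix satisfies $\max_i(R^{-1})_{ii}\le1/\kappa$ has a modulus depending only on $(\nu,\kappa)$.*

*(c) Suppose that $V_1,\dots,V_d$ are independent given a factor $W$, with conditional densities $h_i$ satisfying $E|\{h_i\le\epsilon\}|\le m_0(\epsilon)$ for a modulus $m_0$. Then their copula has modulus $2m_0(2\epsilon)$. In particular, the Archimedean copulas generated by the Laplace transform of a fixed positive random variable share one modulus in all dimensions.*

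Part (b) does not restrict the largest eigenvalue of $R$, which may be of order $d$. It covers spatial correlation matrices with a fixed nugget effect. It also covers the block factor model of ZSZ, with $1/\kappa=\max_i(1+\phi_{i0}^2+\phi_{i1}^2)$ in their notation.

Several classes of components are known to mix exponentially. They include uDvines with Gaussian pair copulas, which are transformed stationary autoregressions, and uDvines whose pair densities are bounded below, which satisfy Doeblin's condition. They also include first-order Clayton, Gumbel and $t$ chains (Chen et al., 2009). Suppose that the components are drawn from a fixed finite list of such models, and that the structural constants are fixed. Theorem 1 then gives $\beta(n)\le\epsilon$ after $O(\log(d/\epsilon))$ steps.

### 2.5 Relationship with existing approaches

The classical approach would add the drift functions of the components and look for a small set in the product space. This asks all components to couple at once. Even for independent components, that event can have probability exponentially small in $d$.

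Under a DCC link there is a further obstacle. In the scalar model with all entries of $B$ equal to $b$, two solutions of (3) differ after $n$ steps by $b^n(Q_1-Q_1')$ plus a matrix of rank at most $2n$. If $Q_1-Q_1'$ is nonsingular, the two laws of $Z_n$ are mutually singular for all $n<d/2$. The logarithmic mixing time of the observations therefore cannot be deduced from total variation convergence of the state.

Our proof lets the components couple at different times. For a static link, the coordinates that already agree are sampled first at every date, so that later coordinates cannot separate them. For a DCC link, both copies are embedded in one recursion of dimension $2d$. Their discrepancy in each coordinate is then governed by a scalar equation.

Several ingredients are due to others. Sampling by successive conditional laws goes back to Rosenblatt (1952), and successive maximal couplings are used by Marton (1996). An order that adapts to disagreements appears in van den Berg and Maes (1994). Repeated attempts to couple observations whose hidden states only approach each other are used by Doukhan and Neumann (2019), and a related scheme is in Hairer (2002). The doubled recursion is related to the random-coefficient reading of DCC in McAleer (2018). What is new here is a coupling whose success probability in each coordinate is independent of $d$.

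## 3 Consequences for Estimation and Inference

Let $f_t=f(\mathbf Y_t,\dots,\mathbf Y_{t-p})$ be a real function of the stationary series, and put $\bar f_T=T^{-1}\sum_{t=1}^Tf_t$. The function may involve all $d$ components and need not be smooth.

**Corollary 2.** *Assume the conditions of Theorem 1(b), and let $E|f_0|^s<\infty$ for some $s>2$. Then*

$$\operatorname{Var}(\bar f_T)\le K_s\,\frac{\log(2d)}{T}\,\big(E|f_0|^s\big)^{2/s},$$

*where $K_s$ does not depend on $d$, $T$ or $f$. For fixed $d$ and $f$, the series $\sigma^2=\sum_{n\in\mathbb Z}\operatorname{Cov}(f_0,f_n)$ converges absolutely, and $\sqrt T(\bar f_T-Ef_0)\to N(0,\sigma^2)$ in distribution.*

Averages with bounded $s$th moments are therefore consistent whenever $\log d=o(T)$. Each coordinate of the leading term $A_T^*$ in Theorem 5 of ZSZ, on the two-stage estimator, is an average of this form. Under the moment condition, its central limit theorem needs no separate assumption of joint mixing.

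## 4 Analytical Examples

### 4.1 Static links

The link can create persistence that is absent from every component.

**Theorem 2.** *There is a uDvine(1) whose pair density takes values in $[1/2,3/2]$ and whose mixing coefficients vanish for $n\ge2$, with the following property. For every even $d$ and every $\theta\in(0,1]$, one can link $d$ copies of it by a static copula with a bounded density, whose one-coordinate conditional densities are at least $1-\theta$, so that:*

*(a) if $\theta<1$, then*

$$\max\Big\{\frac{\theta^n}{2},\ 1-\frac{16}{d\,\theta^{2n}}\Big\}\le\beta(n)\le d\Big(\frac{1+\theta}{2}\Big)^n;$$

*(b) if $\theta=1$, then the CuDvine has more than one invariant law.*

For $d\ge64$ and $1/2\le\theta<1$, the first $n$ with $\beta(n)\le1/4$ is thus of exact order $(\log d)/(1-\theta)$. Hence the order $\log d$ given by Theorem 1(b) cannot be improved, and $r$ must depend on the modulus. The lower bound in $d$ accumulates evidence over independent coordinates, an idea we take from Han and Wu (2019). Part (b) shows that a bounded link density cannot replace a positive one in Corollary 1.

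### 4.2 Time-varying links

For time-varying links, a common modulus is not enough.

**Proposition 2.** *Let $d=2k$ with $k$ odd. There is a stationary CuDvine in which each component is an i.i.d. sequence, each $C_t$ is a Gaussian copula whose correlation matrix has eigenvalues $1/2$ and $3/2$, and*

$$\beta(n)\ge\tfrac12-ne^{-d/36}.$$

So the second case of Theorem 1 depends on the form of the recursion (3).

## 5 Conclusion

Under a coordinatewise positivity condition, a CuDvine inherits geometric and polynomial mixing from its components. In the geometric case the mixing time grows only logarithmically with the dimension, and this order is attained. We have taken the mixing of the components as given, and we have not tried to optimize $r$. It remains open whether the bound extends to other observation-driven links, such as score-driven factor copulas.

---

# Supplementary Material

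A constant or modulus is called *structural* if it depends only on the structural constants. We write $\Psi$ for the $t_\nu$ distribution function. The variable $S>0$ satisfies $\nu/S^2\sim\chi^2_\nu$, with $S=1$ if $\nu=\infty$.

## S1 Conditional densities

**Lemma 1.** *Let $h$ and $h_0$ be the conditional densities of a variable in $(0,1)$ given σ-fields $\mathcal H$ and $\mathcal H_0\subset\mathcal H$. Then $E|\{h_0\le\epsilon\}|\le2E|\{h\le2\epsilon\}|$.*

*Proof.* For almost every $v$ we have $h_0(v)=E[h(v)\mid\mathcal H_0]$. On $\{h_0(v)\le\epsilon\}$, Markov's inequality gives $\Pr(h(v)\le2\epsilon\mid\mathcal H_0)\ge1/2$. Take expectations and integrate over $v$. ∎

**Lemma 2.** *For $0<\kappa\le1$ there is a modulus $m_{\nu,\kappa}$ with the following property. Let $S,N_0,N_1$ be independent, with $N_0,N_1$ standard normal, and let $a\in[\kappa,1]$. The conditional density $h$ of $\Psi\big(S(\sqrt{1-a}\,N_0+\sqrt a\,N_1)\big)$ given $(S,N_0)$ satisfies $E|\{h\le\epsilon\}|\le m_{\nu,\kappa}(\epsilon)$.*

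*Proof.* Let $\varphi$ be the standard normal density and put $y=\Psi^{-1}(v)$. Since $\Psi'\le E[S^{-1}]/\sqrt{2\pi}\le1$,

$$h(v)=\frac{\varphi\big((y/S-\sqrt{1-a}\,N_0)/\sqrt a\big)}{S\sqrt a\,\Psi'(y)}\ge\frac1S\,\varphi\Big(\frac{|y|/S+|N_0|}{\sqrt\kappa}\Big)>0.$$

The lower bound does not involve $a$. Let $m_{\nu,\kappa}(\epsilon)$ be the probability that it is at most $\epsilon$, when $v$ is uniform and independent of $(S,N_0)$. ∎

**Proof of Proposition 1.** Part (a) follows from dominated convergence.

For (b), write $V_j=\Psi(SN_j)$ with $N\sim N(0,R)$. Given the other coordinates of $N$, the variance of $N_i$ is $1/(R^{-1})_{ii}\ge\kappa$. Lemma 2 therefore applies to the density of $V_i$ given $S$ and those coordinates. Lemma 1 then gives the modulus $2m_{\nu,\kappa}(2\epsilon)$.

For (c), apply Lemma 1 with $\mathcal H$ generated by $W$ and the coordinates other than $V_i$. The Archimedean copula with generator $\psi(s)=Ee^{-sW}$ has conditionally independent coordinates, with distribution function $\exp\{-W\psi^{-1}(v)\}$. Its derivative in $v$ is positive and does not involve $d$. ∎

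## S2 Estimates for one component

In this section we fix $i$ and omit it from the notation. For $x,u\in(0,1)^p$, let $x^{(k)}$ be the state reached from $x$ after observing $u_1,\dots,u_k$, with $x^{(0)}=x$.

**Lemma 3.** *There is $\epsilon_*>0$, depending only on $(p,m)$, such that the sets*

$$D(x)=\{u:\ w(u_k|x^{(k-1)})>\epsilon_*\text{ for }k=1,\dots,p\},\qquad G=\{x:|D(x)|\ge3/4\}$$

*satisfy $\pi(G)\ge31/32$.*

*Proof.* Let $\mu_0$ be the law under which $X_0\sim\pi$ and $U_1,\dots,U_p$ are independent uniform variables, independent of $X_0$. List the $p^2$ edges $(s,t)$ with $1\le t\le p$ and $t-p\le s<t$ by increasing $t$ and, for fixed $t$, by decreasing $s$. Let $\gamma_j$ be the factor of (1) that belongs to the $j$th edge, and put $d\mu_j=\gamma_1\cdots\gamma_j\,d\mu_0$.

Let the $j$th edge be $(s,t)$. By (1), under $\mu_{j-1}$ the vector $(U_{1-p},\dots,U_{t-1})$ has its stationary law. Given this vector, $U_t$ has distribution function $F_{t|(s+1):(t-1)}$. The two arguments of $\gamma_j$ are therefore independent and uniform, so $\mu_{j-1}(\gamma_j\le\epsilon)\le m(\epsilon)$.

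Choose $\epsilon_1,\dots,\epsilon_{p^2}\in(0,1)$ successively so that $m(\epsilon_j)\le\epsilon_1\cdots\epsilon_{j-1}/(128p^2)$. Then

$$\mu_0(\gamma_j\le\epsilon_j,\ \gamma_l>\epsilon_l\text{ for all }l<j)\le\frac{m(\epsilon_j)}{\epsilon_1\cdots\epsilon_{j-1}}\le\frac1{128p^2}.$$

Each $w(u_k|x^{(k-1)})$ is a product of $p$ of the factors $\gamma_j$. With $\epsilon_*=\prod_j\epsilon_j$, we obtain $\int(1-|D(x)|)\,\pi(dx)\le1/128$. Markov's inequality completes the proof. ∎

Define the occupation probabilities

$$\vartheta(n,x)=\Pr\nolimits_x\big(\#\{0\le s<n:X_s\notin G\}>n/4\big),\qquad\bar\vartheta(n)=\int\vartheta(n,x)\,\pi(dx).$$

Bounds of the next type are classical for a fixed chain. We prove them because we need uniform constants.

**Lemma 4.**

*(a) $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$, and $\bar\vartheta(n)\to0$.*

*(b) If $\beta_i(n)\le K_0r_0^n$, then $\bar\vartheta(n)\le e^{-cn}$, with $c>0$ depending only on $(K_0,r_0)$.*

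*(c) If $\beta_i(n)\le K_0n^{-\alpha}$, then $\bar\vartheta(n)\le Kn^{-\alpha}$, with $K$ depending only on $(K_0,\alpha)$.*

*Proof.* (a) Every $P^p(x,\cdot)$ has a positive density. Doob's theorem states that, if the $p$-step laws are mutually equivalent and an invariant law exists, then the chain converges to it in total variation from every point (see Kulik and Scheutzow, 2015). This gives the first claim, and hence $\beta_i(n)\to0$.

Under $\pi$, the fraction of $l$ consecutive times spent outside $G$ has mean at most $1/32$. Its variance is at most

$$\frac1l\Big(1+2\sum_{k=1}^{l-1}\beta_i(k)\Big).\tag{S1}$$

Chebyshev's inequality gives the second claim.

(b) Put

$$W(x)=\sum_{k\ge1}r_0^{-k/2}\|P^k(x,\cdot)-\pi\|,\qquad L=\frac{32K_0}{1-\sqrt{r_0}}.$$

Then $\pi(W)\le L/32$, so $H=G\cap\{W\le L\}$ has $\pi(H)\ge15/16$. Let $\theta=\min\{1/16,\ 1-\sqrt{r_0},\ 1/(32L)\}$, and define

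$$a_n(x)=E_x\prod_{t=1}^n\big(1-\theta1_H(X_t)\big),\qquad\bar a_n=\pi(a_n).$$

Telescoping the product and using the Markov property gives

$$a_n(x)=1-\theta\sum_{k=1}^nP^k(1_Ha_{n-k})(x),\qquad\bar a_n=1-\theta\sum_{k=1}^n\pi(1_Ha_{n-k}).\tag{S2}$$

In particular,

$$\bar a_{n+1}=\bar a_n-\theta\,\pi(1_Ha_n)\ge(1-\theta)\bar a_n\ge\sqrt{r_0}\,\bar a_n.\tag{S3}$$

We claim that $|a_n-\bar a_n|\le\bar a_n/16$ on $H$. This holds for $n=0$. If it holds for all indices below $n$, then (S3) gives $0\le1_Ha_{n-k}\le2\bar a_{n-k}\le2r_0^{-k/2}\bar a_n$ for $1\le k\le n$. Subtracting the identities in (S2), we find for $x\in H$ that

$$|a_n(x)-\bar a_n|\le2\theta W(x)\,\bar a_n\le\bar a_n/16.$$

This proves the claim.

By the claim and (S3), $\bar a_{n+1}\le\{1-(15/16)^2\theta\}\bar a_n$. Hence $\bar a_n\le e^{-7\theta n/8}$. If more than $n/4$ of $X_1,\dots,X_n$ lie outside $G$, the product defining $a_n$ is at least $(1-\theta)^{3n/4}\ge e^{-4\theta n/5}$. Stationarity and Markov's inequality give $\bar\vartheta(n)\le e^{-3\theta n/40}$.

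(c) Put $\alpha'=\min(\alpha,1/2)$ and $k=\lceil\alpha/\alpha'\rceil$. It suffices to consider $n\ge256k$. Divide the times into $16k$ consecutive blocks of length $l=\lfloor n/(16k)\rfloor$ and a remainder of length at most $n/16$. Call a block *poor* if more than $1/16$ of it is spent outside $G$. By (S1), a block is poor with probability at most $K'l^{-\alpha'}$, where $K'$ depends only on $(K_0,\alpha)$.

If exactly $j$ blocks are poor, at most $jn/(16k)+n/8$ times are spent outside $G$. The event defining $\bar\vartheta(n)$ thus forces $j>2k$, so some $k$ pairwise nonadjacent blocks are poor. By the Markov property, separating the last of these blocks from the earlier ones changes a probability by at most $\beta_i(l)$. Repeating this step gives

$$\bar\vartheta(n)\le2^{16k}\big\{(K'l^{-\alpha'})^k+k\beta_i(l)\big\}\le Kn^{-\alpha}.\qquad∎$$

Write $q_t=Q_{t,ii}$, which is $\mathcal F_{t-1}$-measurable. Under B.2, put $M=32\Lambda/(1-b)$. Under B.1 we have $q_t=0$, and we put $M=1$ and $b=1/2$.

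**Lemma 5.** *For $t>s$ we have $E[q_t\mid\mathcal F_s]\le\max(q_{s+1},M)$. Moreover, from any fixed initial state,*

$$\Pr\big(\#\{0\le s<n:q_{s+1}>M\}>n/8\big)\le(1+q_1/M)\,e^{-(1-b)n/32}.$$

*Proof.* Only B.2 needs an argument. Given $\mathcal F_{t-1}$, the variable $V_{ti}$ is uniform, so $E[q_{t+1}\mid\mathcal F_{t-1}]\le\Lambda+bq_t$. The first claim follows by induction, since $\Lambda+by\le y$ for $y\ge M$.

Put $W_s=1+q_{s+1}/M$ and $I_s=1\{q_{s+1}>M\}$. Since $W_s\ge1$ and $q_{s+1}/M\ge I_sW_s/2$,

$$E[W_{s+1}\mid\mathcal F_s]\le W_s+\frac{1-b}{32}-(1-b)\frac{q_{s+1}}M\le W_s\exp\Big\{\frac{1-b}{32}-\frac{1-b}2I_s\Big\}.$$

Iterating gives $E\exp\{\frac{1-b}2\sum_{s<n}I_s\}\le W_0\,e^{(1-b)n/32}$. Apply Markov's inequality. ∎

## S3 The coupling

The *maximal coupling* of densities $f$ and $f'$ places the measure $\min(f,f')\,du$ on the diagonal and couples the remainders independently. Primes denote a second copy of the model.

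**Lemma 6.** *For any states $z,z'$, one can construct two copies of the model started at $z$ and $z'$, each Markov with respect to a common filtration $\{\mathcal G_t\}$, with the following properties. They hold for every coordinate $i$, which is omitted from the notation.*

*(C1) Given a σ-field $\mathcal H_t\supset\mathcal G_{t-1}$, the pair $(U_t,U_t')$ is the maximal coupling of*

$$f_t(u)=w(u|X_{t-1})\,h_t\big(g(u|X_{t-1})\big),\qquad f_t'(u)=w(u|X_{t-1}')\,h_t'\big(g(u|X_{t-1}')\big),$$

*where $h_t$ and $h_t'$ are $\mathcal H_t$-measurable densities on $(0,1)$.*

*(C2) There are $\mathcal G_{t-1}$-measurable variables $\delta_t\ge0$ such that $\Pr(U_t\ne U_t'\mid\mathcal G_{t-1})\le\sqrt{\delta_t}$ on $\{X_{t-1}=X_{t-1}'\}$. If in addition $U_t=U_t'$, then $\delta_{t+1}\le b\,\delta_t$.*

*(C3) Put $\ell_t(\epsilon)=|\{h_t\le\epsilon\}|+|\{h_t'\le\epsilon\}|$. There are a structural constant $M_1>0$ and a structural modulus $m_1$ such that, on $\{\max(q_{s+1},q_{s+1}')\le M\}$,*

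$$E[\delta_t\mid\mathcal G_s]\le M_1,\qquad E[\ell_t(\epsilon)\mid\mathcal G_s]\le m_1(\epsilon)\qquad\text{for all }t>s.$$

*Proof under B.1.* In both cases, $\mathcal G_t$ is generated by all draws up to time $t$. At time $t$, list first the indices with $X_{t-1,i}=X_{t-1,i}'$ and then the others, each group in increasing order. This ordering is $\mathcal G_{t-1}$-measurable.

Draw the coordinates in that order. When $i$ is reached, let $I$ be the set of earlier indices, and let $\mathcal H_t$ contain everything drawn so far. Let $h_t$ be the conditional density, under $C$, of coordinate $i$ given that the coordinates in $I$ equal $\mathbf V_{t,I}$. Define $h_t'$ in the same way from $\mathbf V_{t,I}'$. Draw $(U_{ti},U_{ti}')$ as in (C1), and compute $(V_{ti},V_{ti}')$ from (2).

Each copy is sampled from the successive conditional densities of $C$. Hence $\mathbf V_t$ and $\mathbf V_t'$ both have law $C$ given $\mathcal G_{t-1}$. Lemma 1 gives the second bound in (C3) with $m_1(\epsilon)=4m(2\epsilon)$.

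Within the first group, induction along the list gives $\mathbf V_{t,I}=\mathbf V_{t,I}'$. Indeed, this equality implies $f_t=f_t'$, hence $U_{ti}=U_{ti}'$ and $V_{ti}=V_{ti}'$. So (C2) and (C3) hold with $\delta_t=0$ and $M_1=1$.

*Proof under B.2.* For a $d\times d$ matrix $H$, write $\widehat H=\begin{pmatrix}H&H\\H&H\end{pmatrix}$. This matrix is positive semidefinite whenever $H$ is. Let $\mathbf e_t\in\mathbb R^{2d}$ stack $e_t$ and $e_t'$, and define

$$\mathbf Q_1=\begin{pmatrix}Q_1&\lambda I\\\lambda I&Q_1'\end{pmatrix},\qquad\mathbf Q_{t+1}=\widehat\Omega+\widehat A\circ\mathbf e_t\mathbf e_t^\top+\widehat B\circ\mathbf Q_t.$$

The diagonal blocks of $\mathbf Q_t$ are $Q_t$ and $Q_t'$. By induction and the Schur product theorem, $\mathbf Q_t\succeq\lambda\widehat I\succeq0$.

Given $\mathcal G_{t-1}$, draw $(N,N')\sim N(0,\mathbf Q_t-\lambda\widehat I)$ and an independent copy of $S$. Let $\mathcal H_t$ be generated by these variables and $\mathcal G_{t-1}$. For coordinate $i$, let $h_t$ and $h_t'$ be the conditional densities of

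$$\Psi\Big(\frac{S(N_i+\sqrt\lambda\,\xi)}{\sqrt{q_t}}\Big)\quad\text{and}\quad\Psi\Big(\frac{S(N_i'+\sqrt\lambda\,\xi)}{\sqrt{q_t'}}\Big),$$

where $\xi$ is an independent standard normal variable. Given $\mathcal H_t$, draw the pairs $(U_{ti},U_{ti}')$ as in (C1), independently over $i$. Adding independent $N(0,\lambda)$ variables to the coordinates of $N$ produces a $N(0,Q_t)$ vector independent of $S$. The first copy therefore has the required link, and so does the second.

To prove (C2), put $\Delta_t=\operatorname{Var}(N_i-N_i'\mid\mathcal G_{t-1})$. Then

$$\Delta_t=q_t+q_t'-2(\mathbf Q_t)_{i,d+i},\qquad\Delta_{t+1}=A_{ii}(e_{ti}-e_{ti}')^2+B_{ii}\Delta_t.\tag{S4}$$

Since $\mathbf Q_t\succeq0$,

$$\big(\sqrt{q_t}-\sqrt{q_t'}\big)^2\le\Delta_t\le2(q_t+q_t').\tag{S5}$$

Suppose that $X_{t-1}=X_{t-1}'$. By symmetry, assume that $a=\sqrt{q_t/q_t'}\le1$. The bijection $u\mapsto\sqrt{q_t}\,\Psi^{-1}(g(u|X_{t-1}))/S$ maps the laws with densities $f_t$ and $f_t'$ to $N(N_i,\lambda)$ and $N(aN_i',a^2\lambda)$.

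Normal laws with variance $\lambda$ and means $y,y'$ are at distance at most $|y-y'|/\sqrt{2\pi\lambda}$. Also $\|N(0,1)-N(0,a^2)\|\le1-a$, because the first density is at least $a$ times the second. Thus

$$\Pr(U_t\ne U_t'\mid\mathcal H_t)\le\frac{|N_i-aN_i'|}{\sqrt{2\pi\lambda}}+1-a.$$

By (S5), $(1-a)\sqrt{q_t'}\le\sqrt{\Delta_t}$. Since $q_t'\ge\lambda$, it follows that

$$1-a\le\sqrt{\Delta_t/\lambda},\qquad E\big[|N_i-aN_i'|\mid\mathcal G_{t-1}\big]\le\sqrt{\Delta_t}+(1-a)\sqrt{q_t'}\le2\sqrt{\Delta_t}.$$

The first part of (C2) therefore holds with $\delta_t=4\Delta_t/\lambda$. If also $U_t=U_t'$, then $e_{ti}=e_{ti}'$, and (S4) gives the second part.

For (C3), Lemma 5 applies to each copy with the filtration $\{\mathcal G_t\}$. Together with (S5), it gives $M_1=16M/\lambda$. On $\{q_t\le L\}$, Lemma 2 gives $E[\,|\{h_t\le\epsilon\}|\mid\mathcal G_{t-1}]\le m_{\nu,\lambda/L}(\epsilon)$. The event $\{q_t>L\}$ has probability at most $M/L$ given $\mathcal G_s$. We may thus take

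$$m_1(\epsilon)=2\inf_{L\ge\lambda}\big\{M/L+m_{\nu,\lambda/L}(\epsilon)\big\},$$

which tends to zero with $\epsilon$. ∎

Fix a coordinate. Call a time $s$ *good* if $X_s,X_s'\in G$ and $q_{s+1},q_{s+1}'\le M$.

**Lemma 7.** *There are structural constants $c>0$ and $\eta\in(0,1)$ such that, on the event that $s$ is good, the time $\sigma=\inf\{t>s:U_t\ne U_t'\}$ satisfies*

$$E\big[e^{c(\sigma-s)}1\{\sigma<\infty\}\mid\mathcal G_s\big]\le1-\eta/2.$$

*Proof.* All probabilities in this proof are conditional on $\mathcal G_s$. Put $E_k=\{\sigma>s+k\}$.

*Step 1: agreement for $p$ steps.* The set $D=D(X_s)\cap D(X_s')$ has measure at least $1/2$. Let $a_k(u_1,\dots,u_k)$ be the measure of its section at $(u_1,\dots,u_k)$. Thus $a_0=|D|$, $a_p=1_D$ and $\int a_k\,du_k=a_{k-1}$. Put

$$y_k=E\big[a_k(U_{s+1},\dots,U_{s+k})\,1_{E_k}\big].$$

Let $t=s+k$ with $1\le k\le p$, and work on $E_{k-1}$. Regard $a_k$ as a function of its last argument $u$. Wherever it is positive, both $w(u|X_{t-1})$ and $w(u|X_{t-1}')$ exceed $\epsilon_*$.

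By the substitution $v=g(u|X_{t-1})$, the set of such $u$ with $h_t(g(u|X_{t-1}))\le\epsilon$ has measure at most $|\{h_t\le\epsilon\}|/\epsilon_*$. The same holds for the second copy. On the rest of $\{a_k>0\}$ we have $\min(f_t,f_t')\ge\epsilon_*\epsilon$. Since $a_k\le1$,

$$\int a_k\min(f_t,f_t')\,du\ge\epsilon\,\{\epsilon_*a_{k-1}-\ell_t(\epsilon)\}.$$

By (C1) and (C3), $y_k\ge\epsilon\{\epsilon_*y_{k-1}-m_1(\epsilon)\}$ for every $\epsilon>0$. Start from $y_0\ge1/2$ and choose a sufficiently small $\epsilon$ at each step. This gives $\Pr(E_p)\ge y_p\ge\eta_1$ for a structural $\eta_1>0$.

*Step 2: agreement for a fixed further period.* Let $F=\{\delta_{s+p+1}\le2M_1/\eta_1\}$, which belongs to $\mathcal G_{s+p}$. By (C3), $\Pr(E_p\cap F)\ge\eta_1/2$.

For $t=s+k$ with $k>p$, we have $X_{t-1}=X_{t-1}'$ on $E_{k-1}$. On that event,

$$\int\min(f_t,f_t')\,du=\int\min(h_t,h_t')\,dv\ge\epsilon\{1-\ell_t(\epsilon)\}.$$

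Hence $\Pr(E_k\cap F)\ge\epsilon\{\Pr(E_{k-1}\cap F)-m_1(\epsilon)\}$. For each fixed $k\ge p$, the probability $\Pr(E_k\cap F)$ therefore has a positive structural lower bound.

*Step 3: agreement forever.* By (C2), for $k\ge p$,

$$\Pr(\sigma=s+k+1\mid\mathcal G_{s+k})\le1_{E_k}\sqrt{b^{k-p}\,\delta_{s+p+1}}.\tag{S6}$$

Choose a structural $k_0\ge p$ with $\sum_{k\ge k_0}\sqrt{2M_1b^{k-p}/\eta_1}\le1/2$. Then $\Pr(\sigma=\infty)\ge\Pr(E_{k_0}\cap F)/2\ge\eta$ for a structural $\eta>0$.

By (S6), (C3) and Jensen's inequality, $\Pr(\sigma=s+k+1)\le\sqrt{M_1b^{k-p}}$ for $k\ge p$. Consequently

$$E\big[e^{c(\sigma-s)}1\{\sigma<\infty\}\big]\le1-\eta+(e^{cp}-1)+\sum_{k\ge p}(e^{c(k+1)}-1)\sqrt{M_1b^{k-p}}.$$

The right side is at most $1-\eta/2$ for a sufficiently small structural $c$. ∎

For a law $\mu$ of $Z_0$, let $\mathcal L_n^\mu=\int\mathcal L_n^z\,\mu(dz)$. The next lemma reduces joint convergence to the occupation probabilities of the separate components.

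**Lemma 8.** *There are structural constants $K_1<\infty$ and $r_1<1$ such that, for all initial laws $\mu,\mu'$ and all $n\ge1$,*

$$\|\mathcal L_n^\mu-\mathcal L_n^{\mu'}\|\le\Gamma_n(\mu)+\Gamma_n(\mu'),\qquad\Gamma_n(\mu)=\sum_{i=1}^dE_\mu\big[\vartheta_i(n,X_{0i})+K_1(1+Q_{1,ii})\,r_1^n\big].$$

*Proof.* By integration, it suffices to treat fixed initial states. Use the coupling of Lemma 6 and fix a coordinate. Let $\tau_1$ be the first good time. Let $\sigma_j$ be the first disagreement strictly after $\tau_j$, and let $\tau_{j+1}$ be the first good time at or after $\sigma_j$. A time that does not exist is set to infinity. Define

$$\xi_k=\exp\Big\{c\sum_{j\le k}(\sigma_j-\tau_j)\Big\}\ \text{ if }\sigma_k<\infty,\qquad\xi_k=0\ \text{ otherwise}.$$

Lemma 7 holds at each stopping time $\tau_j$, by decomposing over its values. Hence $E\xi_k\le(1-\eta/2)^k$.

Suppose that at least $n/4$ of the times $0,\dots,n-1$ are good, and that a disagreement occurs at some $t\ge n$. Let $k$ be the last index with $\tau_k<n$. Then $\sigma_k<\infty$, and the intervals $[\tau_j,\sigma_j)$ with $j\le k$ cover all good times below $n$. So $\xi_k\ge e^{cn/4}$. By Markov's inequality and a sum over $k$, this event has probability at most $(2/\eta)e^{-cn/4}$.

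Suppose instead that fewer than $n/4$ times are good. Then one of the copies has $X_s\notin G$ more than $n/4$ times, or has $q_{s+1}>M$ more than $n/8$ times. Lemma 5 therefore gives

$$\Pr(U_t\ne U_t'\text{ for some }t\ge n)\le\frac2\eta e^{-cn/4}+\vartheta(n,X_0)+\vartheta(n,X_0')+\Big(2+\frac{q_1+q_1'}M\Big)e^{-(1-b)n/32}.$$

The same coupling serves every coordinate. Sum over $i$ and apply the coupling inequality. ∎

## S4 Proofs of Theorem 1 and its corollaries

**Proof of Theorem 1.** Put

$$\varepsilon_n=\sum_{i=1}^d\bar\vartheta_i(n)+K_1(1+M)\,d\,r_1^n,$$

which tends to zero by Lemma 4(a). Call an initial law $\mu$ *balanced* if $X_{0i}\sim\pi_i$ and $E_\mu Q_{1,ii}\le M$ for every $i$. A balanced law satisfies $\Gamma_n(\mu)\le\varepsilon_n$. The dynamics preserve balanced laws, because each $\pi_i$ is invariant and, under B.2, $\Lambda+bM\le M$.

*Existence.* Let $\mu$ be the balanced law with independent $X_{0i}\sim\pi_i$ and, under B.2, with $Q_1=\Omega$. Apply Lemma 8 to $\mu$ and the law of $Z_k$. This gives $\|\mathcal L_n^\mu-\mathcal L_{n+k}^\mu\|\le2\varepsilon_n$ for all $k$. So $\mathcal L_n^\mu$ converges in total variation to a shift-invariant law, under which each component is a stationary uDvine.

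Under B.1, the law of $\mathbf X_n$ then converges in total variation. Its limit $\Pi$ is invariant and balanced.

Under B.2, extend the limiting law to a stationary sequence $\{\mathbf U_t\}_{t\in\mathbb Z}$, and compute $\mathbf V_t$ and $e_t$ from it. Let $B^{\circ j}$ be the entrywise power, with $B^{\circ0}$ the matrix of ones. Define

$$Q_t^{(k)}=\sum_{j=0}^{k-1}B^{\circ j}\circ\big(\Omega+A\circ e_{t-1-j}e_{t-1-j}^\top\big),\qquad Q_t=\lim_{k\to\infty}Q_t^{(k)}.\tag{S7}$$

The terms are positive semidefinite and their expected traces are summable, so the limit exists. It satisfies (3), $Q_t\succeq\lambda I$ and $EQ_{t,ii}\le M$.

It remains to identify the conditional law of $\mathbf V_t$. Let $\chi$ be bounded and continuous on $[0,1]^d$, and let $\Phi(Q)$ be its integral under the link determined by $Q$. The function $\Phi$ is bounded, and it is uniformly continuous on bounded subsets of $\{Q\succeq\lambda I\}$. Let $H_t$ be a fixed bounded Borel function of $(\mathbf U_{t-1},\dots,\mathbf U_{t-l})$. For $t>l$, the chain started from $\mu$ satisfies

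$$E\big[\{\chi(\mathbf V_t)-\Phi(Q_t)\}H_t\big]=0.\tag{S8}$$

Both for this chain with $t>k$ and for the stationary sequence, $Q_t-Q_t^{(k)}=B^{\circ k}\circ Q_{t-k}$. This matrix is positive semidefinite with expected trace at most $dMb^k$, while $E\operatorname{tr}Q_t\le dM$. Replacing $Q_t$ by $Q_t^{(k)}$ in the expectation in (S8) thus causes an error that vanishes as $k\to\infty$, uniformly in $t$.

After the replacement, the integrand is a bounded function of finitely many observations. We may therefore let $t\to\infty$, and then $k\to\infty$. This proves (S8) for the stationary sequence. By a monotone class argument, that sequence satisfies (2). The law $\Pi$ of $(\mathbf X_0,Q_1)$ is hence invariant and balanced.

*Convergence.* Apply Lemma 8 to $\Pi$ and the law of $Z_k$ given $Z_0=z$. Using $0\le\vartheta_i\le1$ and Lemma 5, we obtain

$$\|\mathcal L_{k+n}^z-\mathcal L^\Pi\|\le\sum_{i=1}^d\|P_i^k(x_i,\cdot)-\pi_i\|+2\varepsilon_n+K_1r_1^n\operatorname{tr}Q.\tag{S9}$$

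By Lemma 4(a), the right side tends to zero as $k,n\to\infty$.

*Uniqueness.* By (S9) and dominated convergence, every invariant law gives the observations the law $\mathcal L^\Pi$. This settles B.1. Under B.2, any two-sided stationary solution has $B^{\circ k}\circ Q_{t-k}\to0$ in probability. Its $Q_t$ is then the function (S7) of the observations, so its invariant law is $\Pi$.

*Mixing.* By the Markov property and Lemma 8,

$$\beta(n)\le\int\|\mathcal L_n^z-\mathcal L^\Pi\|\,\Pi(dz)\le2\Gamma_n(\Pi)\le2\varepsilon_n.$$

This completes (a). Inserting Lemma 4(b) or 4(c) into $\varepsilon_n$ gives (b) and (c). Inserting the same bounds into (S9) gives (d). ∎

**Proof of Corollary 1.** Finitely many copulas are involved, so Proposition 1(a) gives them a common modulus. Let $\Pi(D)>0$. The stationary chain is mixing, hence ergodic, and it visits $D$ infinitely often with probability one. This event is shift-invariant, so Theorem 1(a) gives it probability one from every starting point. The chain is therefore positive Harris recurrent.

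Geometric ergodicity of $\{\mathbf X_t\}$ passes to the components by projection. Conversely, for a geometrically ergodic Harris chain, $\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)$ decays geometrically (Nummelin and Tuominen, 1982). If all components are geometrically ergodic, Theorem 1(b) thus applies. Part (d), with the elapsed time split equally between $k$ and $n$, gives geometric convergence from every point. ∎

**Proof of Corollary 2.** For $n>p$, the covariance inequality of Davydov (1968) bounds $|\operatorname{Cov}(f_0,f_n)|$ by an absolute constant times $\beta(n-p)^{1-2/s}(E|f_0|^s)^{2/s}$. The variance bound follows from

$$\sum_{n\ge1}\min(1,Kdr^n)^{1-2/s}=O(\log(2d)).$$

The central limit theorem of Ibragimov (1962) requires stationarity, a finite $s$th moment and summability of the strong mixing coefficients raised to the power $1-2/s$. These coefficients are at most the β-mixing coefficients, so the theorem applies. ∎

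## S5 Proofs for Section 4

**Proof of Theorem 2.** Put $s(y)=(-1)^{\lfloor y\rfloor}$ and $\zeta(v)=s(\operatorname{logit}v)$. The function $s$ is odd off the integers, so $\int_0^1\zeta=0$. Define a component by

$$Y_t=\operatorname{logit}V_t+1\{s(Y_{t-1})=-1\},$$

with $V_t$ uniform and independent of the past. Then $V_t$ is the conditional probability transform in (2), and

$$s(Y_t)=\zeta(V_t)\,s(Y_{t-1}).\tag{S10}$$

Let $\psi$ be the logistic density. Whatever the value of $Y_0$, the sign $s(Y_1)$ is symmetric, so $Y_2$ has density $\{\psi(y)+\psi(y-1)\}/2$. This is the invariant density, and $\beta_i(n)=0$ for $n\ge2$. The pair density is the ratio of $\psi(y)$ or $\psi(y-1)$ to the invariant density. Since $|(\log\psi)'|\le1$, it lies in $[2/(1+e),\,2e/(1+e)]\subset[1/2,3/2]$.

With $k=d/2$, take the link density

$$c(v)=\prod_{j=1}^k\big\{1+\theta\,\zeta(v_{2j-1})\zeta(v_{2j})\big\}.$$

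Its margins are uniform, and its one-coordinate conditional densities are at least $1-\theta$. Put $\Xi_{tj}=s(Y_{t,2j-1})\,s(Y_{t,2j})$. By (S10), these signs flip independently over $t$ and $j$, each with probability $(1-\theta)/2$.

(a) Theorem 1(a) applies. Under stationarity, $(\Xi_{0j})_j$ is uniform on $\{-1,1\}^k$. The products $\Xi_{0j}\Xi_{nj}$ are independent signs with mean $\theta^n$. If past and future were independent, they would be independent signs with mean zero.

The event $\{\Xi_{01}\Xi_{n1}=1\}$ gives $\beta(n)\ge\theta^n/2$. Next consider the event $\{k^{-1}\sum_j\Xi_{0j}\Xi_{nj}>\theta^n/2\}$. By Chebyshev's inequality, its probability is at least $1-4/(k\theta^{2n})$ under the joint law, and at most $4/(k\theta^{2n})$ under the product law. This gives the second lower bound.

In the coupling of Lemma 6 we have $\min(f_t,f_t')\ge(1-\theta)/2$ at every step. Since $p=1$, a coordinate that agrees once agrees forever. A union bound over the coordinates gives the upper bound.

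(b) The vector of signs $(s(Y_{ti}))_i$ is a finite Markov chain, and it determines the conditional law of $\mathbf Y_{t+1}$. Each of its invariant laws therefore yields an invariant law of the CuDvine with the same sign distribution. When $\theta=1$, the variable $\Xi_{t1}$ is constant in time. There is thus one invariant law with $\Xi_{t1}=1$ and another with $\Xi_{t1}=-1$. ∎

**Proof of Proposition 2.** Take all pair copulas to be independence copulas, so that $\mathbf U_t=\mathbf V_t$. Put

$$\Xi_t=\operatorname{sign}\sum_{j=1}^k\operatorname{sign}\big\{(U_{t,2j-1}-\tfrac12)(U_{t,2j}-\tfrac12)\big\},$$

with $\operatorname{sign}0=1$. Let $C_t$ be the Gaussian copula with independent pairs $(2j-1,2j)$, each with correlation $\Xi_{t-1}/2$.

Given the past, the $k$ inner signs are independent. Each equals $\Xi_{t-1}$ with probability $1/2+\arcsin(1/2)/\pi=2/3$. So $\{\Xi_t\}$ is a symmetric two-state chain. By Hoeffding's inequality, its flip probability is at most $e^{-k/18}$.

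Starting from a symmetric sign gives a stationary CuDvine with $\Pr(\Xi_0=\Xi_n)\ge1-ne^{-d/36}$. The same event has probability $1/2$ when past and future are independent. ∎
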